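\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}}
\newcommand{\noi}{\noindent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\numberwithin{equation}{section}
\title{Exact saddle point conditions for the finite horizon game of risk-sensitive benchmarked asset management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\parskip6pt

\begin{abstract}
\noi Deshpande and Jacka studied a finite horizon game, in an incomplete market, between an investor with risk sensitivity $\theta$ and an opponent who chooses the volatility of the benchmark. Their saddle point theorem concerns linear Gaussian factor models with $0<\theta<2$ and assumes that a Riccati equation is solvable. In this article we allow every $\theta>0$, admit all pathwise square integrable controls, and confine the benchmark volatility to an arbitrary nonempty closed set $G$. For a given asset volatility matrix, we find a geometric condition on $G$ that is necessary and sufficient for a saddle point to exist in every linear Gaussian factor model. A ball satisfies it for all $\theta$, whereas a cube violates it for $\theta>2$. If $\theta<2$ or $G$ is bounded, the condition remains sufficient in non-Markovian Brownian markets under one moment assumption. In such markets the unconstrained game with $\theta<2$ has a saddle point exactly when its lower value is finite, and the saddle point is unique.
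\end{abstract}
\noi{\bf Key Words}: Risk-sensitive control, zero sum stochastic differential game, Isaacs condition, backward stochastic differential equation.

\section{Introduction}
A manager with wealth $V$ who is judged against a benchmark $L$ may rank portfolios by the risk-sensitive criterion
\[
J=-\frac{2}{\theta}\log \E\big[(V_T/L_T)^{-\theta/2}\big],\qquad \theta>0 .
\]
The larger $\theta$ is, the more heavily underperformance counts. In this article an opponent, called the market, chooses the volatility vector $\gamma$ of the benchmark so as to make $J$ small. We ask when the resulting game has a saddle point.

Bielecki and Pliska \cite{BP} developed risk-sensitive asset management for linear Gaussian factors. Kuroda and Nagai \cite{KN} treated correlated noise, and Davis and Lleo \cite{DL} added a benchmark. The game is due to Deshpande and Jacka \cite{DJ}. Their Theorem 5.3 asserts a saddle point in the linear Gaussian model for $0<\theta<2$, provided that a Riccati equation has a solution. The bound on $\theta$ makes the Hamiltonian strictly convex in $\gamma$.

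Later work has gone in other directions. Puhalskii \cite{Pu} studied long horizons and nonlinear factors with a given benchmark. In the games of Li, Li and Liang \cite{LLL} and of Lleo and Runggaldier \cite{LR}, the opponent changes the probability measure. Du, Liang and Wu \cite{DLW} found, in a relative performance game, that a change of curvature pushes a scalar worst case volatility to an endpoint of its interval. The general theory of El Karoui and Hamad\`ene \cite{EH} covers non-Markovian risk-sensitive games, with bounded payoffs and with the Isaacs condition as a hypothesis. We know of no earlier saddle point theorem for the game of \cite{DJ} outside the linear model or for $\theta\ge2$.

We require $\gamma$ to lie in a closed set $G$. The game of \cite{DJ} is the case in which $G$ is the whole space. As in that paper, there are more Brownian motions than risky assets. We prove the following.
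\begin{itemize}
\item Fix $\theta>0$, $G$ and the asset volatility matrix. A saddle point exists in every linear Gaussian model \emph{if and only if} $G$ satisfies Condition (C) of Section 2 (Theorem 5.3). Balls and spherical shells satisfy it for every $\theta$, although for $\theta>2$ the market is minimizing a strictly concave Hamiltonian. Cubes violate it for $\theta>2$ (Corollary 5.4).
\item Let $\theta<2$ or let $G$ be bounded. Under one moment assumption, we identify the upper and lower values in an arbitrary Brownian market and decide when they agree. In particular, (C) gives a saddle point (Theorem 5.1). The market price of risk need only be square integrable along paths.
\item In such a market, the unconstrained game with $\theta<2$ has a saddle point, necessarily unique, exactly when its lower value is finite (Theorem 5.2). In the linear model we solve the unconstrained game for every $\theta>0$, with no hypothesis on the Riccati equation (Theorem 5.5).
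\end{itemize}

Several tools are borrowed. Verification by quadratic backward equations follows \cite{EH} and Hu, Imkeller and M\"uller \cite{HIM}. We solve these equations with the domination lemma of Bahlali \cite{Ba}, which rests on Essaky and Hassani \cite{EsH}. Entropy bounds are used to obtain true martingales, as in Delbaen, Hu and Richou \cite{DHR}, and H\"older's inequality serves as a duality bound, as in Guasoni and Robertson \cite{GR}. That an opponent can act as an increase in risk aversion is familiar from Maenhout \cite{Ma}. The computation for shells is an instance of the hidden convexity of trust region problems; see Ben-Tal and Teboulle \cite{BT}.

Section 2 states the game ({\bf P1}). Section 3 reduces it to a finite dimensional game ({\bf P2}) and a backward equation. Section 4 contains the verification lemma, and Section 5 the main theorems.

\section{The zero sum game with a constrained benchmark}
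Let $m,n\ge1$ and $0<T<\infty$. Let $W$ be an $(n+m)$-dimensional Brownian motion with augmented natural filtration $(\cF_t)$. Processes are progressively measurable, and relations between integrands hold $dt\otimes d\mathbb P$-a.e. A prime denotes transposition, $\mathcal E$ is the stochastic exponential, and $c$ is a constant that may change from line to line.

The bond, the $m$ risky assets and the benchmark follow
\begin{equation}
\frac{dS^0_t}{S^0_t}=r_t\,dt,\qquad
\frac{dS^i_t}{S^i_t}=(r_t+d^i_t)\,dt+(\Sigma_t\,dW_t)^i,\qquad
\frac{dL_t}{L_t}=\rho_t\,dt+\gamma_t'\,dW_t .
\end{equation}
The matrix $\Sigma_t$ has rank $m$. We put $\lambda_t=\Sigma_t'(\Sigma_t\Sigma_t')^{-1}d_t$ and assume throughout that
\[
\int_0^T\big(|r_t|+|\rho_t|+|\Sigma_t|^2+|\lambda_t|^2\big)\,dt<\infty\quad\text{a.s.}
\]
The market is called \emph{linear} if, as in \cite{DJ}, $\Sigma$ is constant and
\begin{equation}
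d_t=a+AX_t-r_t\mathbf 1,\qquad \rho_t=\alpha_t+\beta_tX_t,\qquad dX_t=(b+BX_t)\,dt+\Lambda\,dW_t .
\end{equation}
Here $X_0=x\in\R^n$, the coefficients $a,A,b,B,\Lambda$ are constant, and $r,\alpha,\beta$ are bounded and deterministic.

Let $\cS_t$ be the range of $\Sigma_t'$, let $\Pi_t$ be the orthogonal projection onto it, and put $\Pi_t^\perp=I-\Pi_t$. We identify a vector $h_t$ of portfolio proportions with $\pi_t=\Sigma_t'h_t\in\cS_t$. Wealth then satisfies
\[
dV_t/V_t=(r_t+\pi_t'\lambda_t)\,dt+\pi_t'\,dW_t,\qquad V_0/L_0=f>0 .
\]
Fix a nonempty closed set $G\subset\R^{n+m}$ and a point $\gamma_0\in G$. The class $\mathcal H(T)$ consists of all $\pi$ with $\pi_t\in\cS_t$ and $\int_0^T|\pi_t|^2dt<\infty$ a.s. The class $\Gamma(T)$ consists of all $G$-valued $\gamma$ with $\int_0^T|\gamma_t|^2dt<\infty$ a.s. We write
\[
p=\theta/2,\qquad\text{and}\qquad \bar p=p/(1-p)\ \text{ when }p<1 .
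\]
The criterion $J(\pi,\gamma)$ takes values in $[-\infty,\infty)$. The lower and upper values are $J^-=\sup_\pi\inf_\gamma J$ and $J^+=\inf_\gamma\sup_\pi J$.

\noi{\bf Problem (P1)} Find a \emph{saddle point}, that is, $(\hat\pi,\hat\gamma)\in\mathcal H(T)\times\Gamma(T)$ such that $J(\hat\pi,\hat\gamma)$ is finite and
\[
J(\pi,\hat\gamma)\le J(\hat\pi,\hat\gamma)\le J(\hat\pi,\gamma)\qquad\text{for all }\pi\in\mathcal H(T),\ \gamma\in\Gamma(T).
\]

The answer depends on the shape of $G$. For an $m$-dimensional subspace $\cS$ with projection $\Pi$, define
\begin{equation}\label{psi}
\psi_w(y)=\inf\Big\{\frac{1-p}{2}|\gamma|^2+w'\gamma:\ \gamma\in G,\ \Pi\gamma=y\Big\},\qquad y\in\cS,\ w\in\cS^\perp,
\end{equation}
where $\inf\emptyset=+\infty$.

\noi{\bf Condition (C)} \emph{For every $w\in\cS^\perp$, the function $\psi_w$ is convex on $\cS$ and never equals $-\infty$.}

\noi Rescaling $w$ shows that (C) depends on $\theta$ only through the sign of $2-\theta$.

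We call the game \emph{regular} if $G$ is bounded or $p<1$. For a regular game we put $\eta_*=p$ if $G$ is bounded, and $\eta_*=\bar p$ otherwise.

\noi{\bf Remark 2.1.} The controls in \cite{DJ} must also satisfy exponential moment bounds. We drop these, since an affine function of a Gaussian factor need not satisfy them. Remark 5.7 shows that this does not change the value of the game considered there.

The solution proceeds as follows.\\
\textit{Step 1}~ Express the criterion through a Hamiltonian.\\
\textit{Step 2}~ Show that (C) is the exact condition for the Hamiltonian game always to have a finite value.\\
\textit{Step 3}~ Solve the associated backward equations.\\
\textit{Step 4}~ Prove a verification lemma.\\
\textit{Step 5}~ Solve ({\bf P1}) in general markets.\\
\textit{Step 6}~ Prove the characterization and the explicit formulas in linear markets.

\section{Reformulation of the problem}
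\textit{Step 1}\\
{\bf The criterion and the Hamiltonian}\\
Put
\[
U^\pi=\mathcal E\Big(\int\pi'(dW+\lambda\,dt)\Big),\qquad Z^\gamma=\mathcal E\Big(\int\gamma'dW\Big),\qquad \xi_t=\log f+\int_0^t(r_s-\rho_s)\,ds,
\]
and $\xi=\xi_T$. Then $V_T/L_T=e^\xi U^\pi_T/Z^\gamma_T$. A \emph{candidate} is a triple $(Y,z,\varphi)$ with $Y$ continuous and adapted, $\int_0^T(|\varphi_t|+|z_t|^2)dt<\infty$ a.s., and
\[
dY_t=-\varphi_t\,dt+z_t'\,dW_t,\qquad Y_T=\xi .
\]
Define
\begin{equation}
H(\pi,\gamma,z)=\pi'\lambda-\frac12|\pi|^2+\frac12|\gamma|^2-\frac p2|\pi-\gamma+z|^2 .
\end{equation}
A subscript $t$ on $H$, or on a function derived from it, means that $(\cS,\lambda)=(\cS_t,\lambda_t)$. Given a candidate and controls $\pi,\gamma$, set
\[
\Delta_t=H_t(\pi_t,\gamma_t,z_t)-\varphi_t,\qquad \mu=-p(\pi-\gamma+z).
\]
It\^o's formula gives
\begin{equation}\label{R}
R_t:=\Big(\frac{e^{Y_t}U^\pi_t}{Z^\gamma_t}\Big)^{-p}
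=e^{-pY_0}\exp\Big(-p\int_0^t\Delta_s\,ds\Big)\,\mathcal E\Big(\int\mu'dW\Big)_t ,
\end{equation}
and $\E R_T=e^{-pJ(\pi,\gamma)}$.

\noi\textit{Step 2}\\
{\bf Problem (P2)} For fixed $\cS$, $\lambda\in\cS$ and $z\in\R^{n+m}$, compare
\[
H^-(z)=\sup_{\pi\in\cS}\inf_{\gamma\in G}H(\pi,\gamma,z)\qquad\text{and}\qquad H^+(z)=\inf_{\gamma\in G}\sup_{\pi\in\cS}H(\pi,\gamma,z).
\]
Since $H$ is jointly concave in $(\pi,z)$, both $H^-$ and $H^+$ are concave in $z$. The investor's unique best reply to $\gamma$ is
\begin{equation}\label{reply}
\pi=\frac{\lambda+p\Pi(\gamma-z)}{1+p},\qquad\text{equivalently}\qquad \pi=\lambda+\Pi\mu .
\end{equation}
Taking $\gamma=\gamma_0$ and maximizing over all $\pi\in\R^{n+m}$ yields
\begin{equation}\label{upper}
H^-(z)\le H^+(z)\le\bar H(z):=\frac12|\lambda|^2+\frac12|\gamma_0|^2-\frac{p}{2(1+p)}|\lambda-\gamma_0+z|^2 .
\end{equation}

\noi{\bf Lemma 3.1.} \textit{Fix $\cS$. Condition (C) holds if and only if $H^-(z)=H^+(z)>-\infty$ for all $\lambda\in\cS$ and all $z$. If (C) holds and $p>1$, then $G$ is bounded. If (C) holds and $p=1$, there are a constant $c$ and a map $v:\cS^\perp\to\cS$ such that, for $w\in\cS^\perp$ and $\gamma\in G$,}
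\begin{equation}\label{crit}
|v(w)|\le c|w|,\qquad (v(w)+w)'\gamma\ge-c|w|,\qquad |\gamma|\le c(1+|\Pi\gamma|).
\end{equation}
{\bf Proof}~ Substitute $v=\pi+\Pi z$, $\ell=\lambda+\Pi z$ and $w=p\Pi^\perp z$. As $(\lambda,z)$ varies, $(\ell,w)$ takes every value in $\cS\times\cS^\perp$. With $H^0=-\lambda'z-\frac12|\Pi z|^2-\frac p2|\Pi^\perp z|^2$ we have
\begin{equation}\label{split}
H=H^0+v'(\ell+p\Pi\gamma)-\frac{1+p}{2}|v|^2+\frac{1-p}{2}|\gamma|^2+w'\gamma .
\end{equation}
Let $g(y)=|\ell+py|^2/(2+2p)$, and let a star denote the convex conjugate on $\cS$. Since $g^*(pv)=\frac{1+p}{2}|v|^2-v'\ell$,
\[
H^+=H^0+\inf_{\cS}(\psi_w+g),\qquad H^-=H^0+\sup_{v\in\cS}\{-g^*(pv)-\psi_w^*(-pv)\}.
\]
Thus $H^->-\infty$ exactly when $\psi_w$ has an affine minorant. In that case Fenchel's duality theorem \cite[Theorem 31.1]{Ro} gives
\[
H^-=H^0+\inf_{\cS}(\psi_w^{**}+g).
\]

A proper convex function has an affine minorant. So either side of the asserted equivalence implies that every $\psi_w$ has one, and we assume this from now on. If $p>1$, the minorant of $\psi_0$ gives $|\gamma|^2\le c(1+|\gamma|)$ on $G$, so $G$ is bounded. If $p=1$, take minorants for $w=\pm w_i$, where $(w_i)$ is an orthonormal basis of $\cS^\perp$. Their nonnegative combinations give the first two bounds in (\ref{crit}). The choice $w=-\Pi^\perp\gamma$ then gives the third.

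It follows that a sequence in $G$ is bounded whenever $\Pi\gamma$ is bounded and $\frac{1-p}{2}|\gamma|^2+w'\gamma$ is bounded above along it. For $p<1$ this is immediate. As $G$ is closed, $\psi_w$ is lower semicontinuous for every $p$. Under (C) we therefore have $\psi_w=\psi_w^{**}$, and so $H^-=H^+>-\infty$.

Conversely, suppose that $\inf(\psi_w+g)=\inf(\psi_w^{**}+g)$ for all $\ell$. Let $y$ be in the relative interior of the domain of $\psi_w^{**}$, and choose $\ell$ so that $-\nabla g(y)$ is a subgradient of $\psi_w^{**}$ at $y$. The strongly convex function $\psi_w^{**}+g$ is then minimal at $y$. A minimizing sequence $(y_j)$ for $\psi_w+g$ also minimizes $\psi_w^{**}+g$, so $y_j\to y$. Hence
\[
\psi_w(y)\le\lim_j\psi_w(y_j)=\psi_w^{**}(y).
\]
Any other point of the domain is the end of a segment from the relative interior, along which $\psi_w^{**}$ is continuous \cite[Theorem 7.5]{Ro}. Lower semicontinuity extends the inequality to such points. Since always $\psi_w^{**}\le\psi_w$, the two functions agree, and (C) holds. \qed

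For $p<1$ we shall use the completed square
\begin{equation}\label{square}
H=\pi'\lambda-\frac12|\pi|^2-\frac{\bar p}{2}|\pi+z|^2+\frac{1-p}{2}|\gamma+\bar p(\pi+z)|^2 .
\end{equation}

\noi{\bf Lemma 3.2.} \textit{Let the game be regular and let $\eta>\eta_*$. Then
\begin{equation}\label{lower}
\inf_{\gamma\in G}H(\pi,\gamma,z)\ge\pi'\lambda-\frac12|\pi|^2-\frac\eta2|\pi+z|^2-c_\eta .
\end{equation}
The functions $H^\pm$ are continuous in $z$ and at least $-c(1+|z|^2)$. Their outer extrema are attained, and the optimizers have norm at most $c(1+|\lambda|+|z|)$. The infimum in (\ref{lower}) is attained, and the minimizers have norm at most $c(1+|\pi|+|z|)$. The constants do not depend on $\cS$ or $\lambda$.}

\noi{\bf Proof}~ For bounded $G$, (\ref{lower}) is Young's inequality. Otherwise it follows from (\ref{square}). Taking $\pi=0$ bounds $H^\pm$ from below, and finite concave functions are continuous.

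The function $\inf_\gamma H$ is continuous in $\pi$ and at most $\pi'\lambda-\frac12|\pi|^2+\frac12|\gamma_0|^2$. Comparison with $\pi=0$ proves the claims about the investor's optimizer. The claims about $\gamma$ are clear for bounded $G$. For $p<1$, by (\ref{square}), the minimizers in (\ref{lower}) are the points of $G$ nearest to $-\bar p(\pi+z)$. Also
\[
\sup_\pi H(\pi,\gamma,z)\ge H(0,\gamma,z)=\frac{1-p}{2}|\gamma+\bar pz|^2-\frac{\bar p}{2}|z|^2 .
\]
In both cases, comparison with $\gamma_0$ finishes the proof. \qed

The objectives in Lemma 3.2 are continuous in the control and measurable in $(t,\omega)$. By measurable selection \cite[Theorem 14.37]{RW}, the extrema are progressively measurable and the optimizers can be chosen so. By the growth bounds, optimizers computed along a candidate are admissible controls.

\noi\textit{Step 3}\\
{\bf The backward equation}\\
Let $F_t(z)$ be a progressively measurable driver. A candidate is a \emph{solution} for $F$ if $\varphi_t=F_t(z_t)$, and a \emph{subsolution} if $\varphi_t\le F_t(z_t)$. We use the following case of \cite[Lemma 3.1]{Ba}, which is derived there from \cite[Theorem 3.2]{EsH}.

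\noi{\bf Domination lemma.} \textit{Let $F^1\le F\le F^2$ be drivers. Suppose that $F$ is continuous in $z$ and that $|F_t(z)|\le\chi_t+c|z|^2$, where $\int_0^T\chi_t\,dt<\infty$ a.s. If $F^1$ and $F^2$ have solutions $Y^1\le Y^2$, then $F$ has a solution between $Y^1$ and $Y^2$, and among such solutions there is a largest one.}

\noi{\bf Lemma 3.3.} \textit{Let $F$ be continuous in $z$, with $-c(1+|\lambda_t|^2+|z|^2)\le F_t(z)\le\bar H_t(z)$. If $F$ has a subsolution $\underline Y$, then it has a solution $Y\ge\underline Y$ such that every subsolution $\tilde Y\ge Y$ equals $Y$.}

\noi{\bf Proof}~ Put $\delta=p/(1+p)$ and
\[
N_t=\int_0^t(\lambda_s-\gamma_0)'dW_s+\frac12\int_0^t(|\lambda_s|^2+|\gamma_0|^2)\,ds .
\]
For any candidate, the process $e^{-\delta(N+Y)}$ has relative drift $-\delta(\bar H_t(z_t)-\varphi_t)$. For a subsolution it is therefore a positive supermartingale. In particular $e^{-\delta(N_T+\xi)}$ is integrable, and we may define $\bar Y$ by
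\[
e^{-\delta(N_t+\bar Y_t)}=\E[e^{-\delta(N_T+\xi)}\mid\cF_t].
\]
By martingale representation $\bar Y$ is a solution for $\bar H$. By the supermartingale property it lies above every subsolution for $F$.

A subsolution $(\underline Y,\underline z,\underline\varphi)$ is a solution for the driver $F_t(z)-(F_t(\underline z_t)-\underline\varphi_t)\le F_t(z)$. The domination lemma gives a largest solution $Y$ between $\underline Y$ and $\bar Y$. If $\tilde Y\ge Y$ is a subsolution, the same argument gives a solution between $\tilde Y$ and $\bar Y$. That solution is at most $Y$, so $\tilde Y=Y$. \qed

Subsolutions will come from a moment assumption, where $\eta>0$.

\noi{\bf Condition (M$_\eta$)} \emph{Some $\pi^0\in\mathcal H(T)$ satisfies $\E[(e^\xi U_T^{\pi^0})^{-\eta}]<\infty$.}

\noi In a linear market $\xi$ is Gaussian, so (M$_\eta$) holds for every $\eta$ with $\pi^0=0$. For any $\pi$ for which this moment is finite, the formula
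\begin{equation}\label{Ypi}
Y^{\pi,\eta}_t=-\log U^\pi_t-\frac1\eta\log\E[(e^\xi U^\pi_T)^{-\eta}\mid\cF_t]
\end{equation}
defines a candidate with $\varphi=\pi'\lambda-\frac12|\pi|^2-\frac\eta2|\pi+z|^2$.

\section{Verification lemma for the game (P1)}
\textit{Step 4}

\noi{\bf Proposition 4.1.} \textit{Take a candidate and controls $\pi,\gamma$.\\
1. If $\Delta\ge0$, then $J(\pi,\gamma)\ge Y_0$, and equality forces $\Delta=0$.\\
2. Let the game be regular and let $\eta>\eta_*$. If $\Delta\le0$ and
\begin{equation}\label{class}
\sup_\tau\E\big[(e^{Y_\tau}U^\pi_\tau)^{-\eta}\big]<\infty,
\end{equation}
where $\tau$ ranges over stopping times in $[0,T]$, then $J(\pi,\gamma)\le Y_0$.}

\noi{\bf Proof}~ A stochastic exponential has expectation at most one. So (\ref{R}) gives $\E[R_T\exp(p\int_0^T\Delta_t\,dt)]\le e^{-pY_0}$, which proves part 1.

In part 2, $R$ is a local submartingale. For $p<p_1<\eta$, H\"older's inequality gives
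\[
\E R_\tau^{p_1/p}\le\Big(\E\big[(Z^\gamma_\tau)^{p_1\eta/(\eta-p_1)}\big]\Big)^{1-p_1/\eta}\Big(\E\big[(e^{Y_\tau}U^\pi_\tau)^{-\eta}\big]\Big)^{p_1/\eta}.
\]
If $G$ is bounded, each moment of $Z^\gamma_\tau$ is bounded uniformly in $\tau$. Otherwise take $p_1=\eta/(1+\eta)$, which exceeds $p$ because $\eta>\bar p$. The power of $Z^\gamma_\tau$ is then one. In both cases the family $(R_\tau)$ is uniformly integrable, so $\E R_T\ge R_0$. \qed

\noi{\bf Corollary 4.2.} \textit{Suppose that a candidate and controls $\hat\pi,\hat\gamma$ satisfy
\[
H_t(\pi,\hat\gamma_t,z_t)\le\varphi_t\le H_t(\hat\pi_t,\gamma,z_t)\qquad\text{for all }\pi\in\cS_t,\ \gamma\in G .
\]
Put $\hat\mu=-p(\hat\pi-\hat\gamma+z)$, and suppose that $\mathcal E(\int\hat\mu'dW)$ is a martingale. Then $(\hat\pi,\hat\gamma)$ is a saddle point with value $Y_0$, and $\hat\pi$ is the only maximizer of $J(\cdot,\hat\gamma)$.}

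\noi{\bf Proof}~ Proposition 4.1 gives $J(\hat\pi,\gamma)\ge Y_0$ for all $\gamma$. Let $\hat{\mathbb P}$ have density $\mathcal E(\int\hat\mu'dW)_T$, and put $D=U^\pi/U^{\hat\pi}$. By (\ref{reply}), $\hat\pi=\lambda+\Pi\hat\mu$, so
\[
dD_t=D_t(\pi_t-\hat\pi_t)'(dW_t-\hat\mu_t\,dt).
\]
Thus $D$ is a positive $\hat{\mathbb P}$-supermartingale. By (\ref{R}) and Jensen's inequality,
\begin{equation}\label{jensen}
e^{-pJ(\pi,\hat\gamma)}=e^{-pY_0}\,\hat\E[D_T^{-p}]\ge e^{-pY_0}.
\end{equation}
Equality holds exactly when $D_T=1$. A supermartingale with $D_0=D_T=1$ is constant, so this means $\pi=\hat\pi$. \qed

\section{Solving the game}
\textit{Step 5}\\
We begin with general markets. The first theorem does not assume the Isaacs condition.

\noi{\bf Theorem 5.1.} \textit{Let the game be regular, and let (M$_\eta$) hold for some $\eta>\eta_*$. Then the drivers $H^\pm$ have solutions $(Y^\pm,z^\pm)$ that satisfy (\ref{class}) with $\pi=\pi^0$. For any such solutions,
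\[
\max_\pi\inf_\gamma J(\pi,\gamma)=Y^-_0,\qquad \min_\gamma\sup_\pi J(\pi,\gamma)=Y^+_0 ,
\]
and the following are equivalent:\\
(a) $J^-=J^+$;\\
(b) there is a saddle point;\\
(c) $H^-_t(z^-_t)=H^+_t(z^-_t)$ a.e.\\
In particular, there is a saddle point if (C) holds for $\cS_t$ a.e.}

\noi{\bf Proof}~ By (\ref{lower}), $Y^{\pi^0,\eta}_t-c_\eta(T-t)$ is a subsolution for both drivers. Lemmas 3.2 and 3.3 give solutions above it. They satisfy (\ref{class}) with $\pi=\pi^0$, by (\ref{Ypi}).

An arbitrary portfolio need not satisfy (\ref{class}). We remedy this by placing a fraction $\varepsilon\in(0,1)$ of the initial capital in $\pi^0$. The control
\[
\pi^\varepsilon=\frac{(1-\varepsilon)U^\pi\pi+\varepsilon U^{\pi^0}\pi^0}{(1-\varepsilon)U^\pi+\varepsilon U^{\pi^0}}
\]
has $U^{\pi^\varepsilon}=(1-\varepsilon)U^\pi+\varepsilon U^{\pi^0}$. Hence it satisfies (\ref{class}) for both $Y^\pm$, and
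\begin{equation}\label{mix}
J(\pi,\gamma)\le J(\pi^\varepsilon,\gamma)-\log(1-\varepsilon)\qquad\text{for all }\gamma .
\end{equation}

\textit{The lower value.} Let $\hat\pi_t$ attain $H^-_t(z^-_t)$. Proposition 4.1(1) gives $J(\hat\pi,\gamma)\ge Y_0^-$ for every $\gamma$. Given any $\pi$, let $\gamma_t$ minimize $H_t(\pi^\varepsilon_t,\cdot,z^-_t)$. Proposition 4.1(2) and (\ref{mix}) give $J(\pi,\gamma)\le Y_0^--\log(1-\varepsilon)$. Letting $\varepsilon\downarrow0$, we get $\inf_\gamma J(\pi,\gamma)\le Y^-_0$.

\textit{The upper value.} Let $\hat\gamma_t$ attain $H^+_t(z^+_t)$. Proposition 4.1(2) and (\ref{mix}) give $J(\pi,\hat\gamma)\le Y_0^+$ for every $\pi$. Given any $\gamma$, the reply (\ref{reply}) at $z^+$ achieves at least $Y_0^+$, by Proposition 4.1(1).

\textit{The equivalences.} Both values are finite and attained, so (a) and (b) are equivalent. Under (c), $Y^-$ is also a solution for $H^+$, which gives (a). Under (a), let $\pi$ be the reply (\ref{reply}) to $\hat\gamma$ computed at $z^-$. For the candidate $Y^-$,
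\[
\Delta_t\ge H^+_t(z^-_t)-H^-_t(z^-_t)\ge0,\qquad J(\pi,\hat\gamma)\le J^+=Y^-_0 .
\]
Proposition 4.1(1) forces $\Delta=0$, which gives (c). The last assertion follows from Lemma 3.1. \qed

In the unconstrained game we can also reach the borderline moment $\eta=\eta_*$, and this turns out to be the exact requirement.

\noi{\bf Theorem 5.2.} \textit{Let $G=\R^{n+m}$ and $0<\theta<2$. In any market the following are equivalent:\\
(a) $J^->-\infty$;\\
(b) (M$_{\bar p}$) holds, where $\bar p=\theta/(2-\theta)$;\\
(c) there is a saddle point.\\
The saddle point is then unique. For a suitable solution $(Y,z)$ for $H^-$, its value is $Y_0$ and it is given by}
\begin{equation}\label{pair}
\hat\pi=(1-p)\lambda-p\Pi z,\qquad \hat\gamma=-\bar p(\hat\pi+z).
\end{equation}
{\bf Proof}~ Fix $\pi$ and put $\Xi=(e^\xi U^\pi_T)^{-1}$. H\"older's inequality gives
\begin{equation}\label{holder}
\E[(Z^\gamma_T\Xi)^p]\le(\E Z^\gamma_T)^p(\E\Xi^{\bar p})^{1-p}\le(\E\Xi^{\bar p})^{1-p}.
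\end{equation}
By martingale representation, some $\gamma$ has $Z^\gamma_T=(\Xi\wedge j)^{\bar p}/\E[(\Xi\wedge j)^{\bar p}]$. For this $\gamma$ the left side is at least $(\E[(\Xi\wedge j)^{\bar p}])^{1-p}$. Letting $j\to\infty$, we obtain
\begin{equation}\label{reduce}
\inf_\gamma J(\pi,\gamma)=-\frac1{\bar p}\log\E[(e^\xi U^\pi_T)^{-\bar p}].
\end{equation}
So (a) and (b) are equivalent. Clearly (c) implies (a).

Assume (b). By (\ref{square}), $Y^{\pi,\bar p}$ is a subsolution for $H^-$ whenever it is defined. Apply Lemma 3.3 to $Y^{\pi^0,\bar p}$, call the solution $(Y,z)$, and define controls by (\ref{pair}). Direct substitution gives $\hat\mu=\hat\gamma$ and $\hat\pi=\lambda+\Pi\hat\mu$. By (\ref{square}) and (\ref{reply}), the pair is a pointwise saddle point of $H$, with
\[
\varphi=\hat\pi'\lambda-\frac12|\hat\pi|^2-\frac{\bar p}{2}|\hat\pi+z|^2 .
\]
It\^o's formula now gives $(e^{Y}U^{\hat\pi})^{-\bar p}=e^{-\bar pY_0}Z^{\hat\gamma}$. This is a supermartingale, so $Y^{\hat\pi,\bar p}$ is defined and is at least $Y$. By the last property in Lemma 3.3, $Y^{\hat\pi,\bar p}=Y$. Hence $Z^{\hat\gamma}$ is a martingale, and Corollary 4.2 gives (c).

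If $(\pi,\gamma)$ is any saddle point, then so are $(\pi,\hat\gamma)$ and $(\hat\pi,\gamma)$. Corollary 4.2 gives $\pi=\hat\pi$. Equality in (\ref{holder}) gives $\E Z^\gamma_T=1$ and $Z^\gamma_T=Z^{\hat\gamma}_T$. The two martingales therefore coincide, and $\gamma=\hat\gamma$. \qed

\noi\textit{Step 6}\\
The main theorem covers every $\theta>0$ and every $G$, whether or not the game is regular.

\noi{\bf Theorem 5.3.} \textit{Fix $\theta>0$, $T>0$, a nonempty closed set $G$ and a constant matrix $\Sigma$ of rank $m$. Let $\cS$ be the range of $\Sigma'$. The following are equivalent:\\
(a) Condition (C) holds;\\
(b) the game has a saddle point in every linear market with volatility matrix $\Sigma$;\\
(c) $J^-=J^+>-\infty$ in every such market.\\
If (C) fails, then (c) already fails in a market with constant parameters, $A=0$, $B=0$ and $\Sigma\Lambda'\ne0$.}

\noi{\bf Proof}~ It is clear that (b) implies (c).

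\noi\textit{Proof that (a) implies (b).} For regular games this is Theorem 5.1. By Lemma 3.1, the only other case has $p=1$ and satisfies (\ref{crit}). We treat it in three stages.

\textit{A solution of the backward equation.} Taking $v=v(w)$ in (\ref{split}) gives
\begin{equation}\label{critlow}
H^+(z)=H^-(z)\ge-c|z|(1+|\lambda|+|z|).
\end{equation}
So $H^-$ is a driver of the kind allowed in Lemma 3.3. Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and consider
\[
\underline Y_t=\xi_t-\chi_1(t)\langle X_t\rangle-\chi_2(t),
\]
where $\chi_1,\chi_2\ge0$ are smooth and vanish at $T$. The first two derivatives of $\langle\cdot\rangle$ are bounded. Hence $|\underline z|\le c\chi_1$, and It\^o's formula with (\ref{critlow}) gives
\[
\underline\varphi_t-H^-_t(\underline z_t)\le\big(\dot\chi_1+c_1(1+\chi_1)\big)\langle X_t\rangle+\dot\chi_2+c_1\chi_1^2 ,
\]
with $c_1$ independent of $\chi_1,\chi_2$. The choice $\chi_1=e^{c_1(T-t)}-1$ and $\chi_2=c_1\int_t^T\chi_1^2\,ds$ makes $\underline Y$ a subsolution. We obtain a solution $(Y,z)$ with
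\begin{equation}\label{Ylow}
Y_t\ge-c(1+X_t^*),\qquad X^*_t=\sup_{s\le t}|X_s| .
\end{equation}

\textit{The controls.} By (\ref{split}) and (\ref{crit}),
\[
\sup_\pi H\ge H^0+\frac14|\ell+\Pi\gamma|^2-c|w|(1+|\Pi\gamma|).
\]
Comparison with $\gamma_0$, and (\ref{crit}) again, show that $H^+$ is attained, at points $\hat\gamma$ of norm at most $c(1+|\lambda|+|z|)$. The supremum in $H^-$ is attained too, because $\inf_\gamma H$ is upper semicontinuous and tends to $-\infty$ as $|\pi|\to\infty$. Since $H^-=H^+$, the two optimizers form a saddle point of $H$, whose first component must be the reply (\ref{reply}). Measurable selection of $\hat\gamma$ thus gives admissible controls satisfying the inequalities of Corollary 4.2.

\textit{The martingale property.} Let
\[
\tau_j=T\wedge\inf\Big\{t:\ |X_t|+\int_0^t|z_s|^2ds\ge j\Big\},\qquad \mathcal E_j=\mathcal E\Big(\int\hat\mu'dW\Big)_{\tau_j}.
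\]
As $\int_0^{\tau_j}|\hat\mu|^2dt$ is bounded, $\mathcal E_j$ is the density of a probability $\mathbb P_j$. Up to $\tau_j$, the process $W^j=W-\int\hat\mu\,dt$ is a $\mathbb P_j$-Brownian motion. Using $z=\hat\gamma-\hat\pi-\hat\mu$ and $\hat\pi=\lambda+\Pi\hat\mu$, we find
\[
dY_t=-\Theta_t\,dt+z_t'\,dW^j_t,\qquad \Theta=H(\hat\pi,\hat\gamma,z)-z'\hat\mu=\frac12|\hat\pi|^2+\frac12|\hat\gamma-\hat\mu|^2 .
\]
By (\ref{Ylow}), the finite number $I_j=\E_j\int_0^{\tau_j}\Theta_t\,dt$ satisfies
\[
I_j=Y_0-\E_jY_{\tau_j}\le c(1+\E_jX^*_{\tau_j}).
\]
Here and below, constants do not depend on $j$. Since $|\Pi\hat\gamma|\le|\hat\gamma-\hat\mu|+|\hat\pi|+|\lambda|$, the last bound in (\ref{crit}) gives $|\hat\mu|^2\le c(1+|X|^2+\Theta)$. Apply Doob's and Gronwall's inequalities to
\[
dX_t=(b+BX_t+\Lambda\hat\mu_t)\,dt+\Lambda\,dW^j_t .
\]
The result is $\E_j[(X^*_{\tau_j})^2]\le c(1+I_j)$. Therefore $I_j\le c(1+\sqrt{1+I_j})$, so $(I_j)$ is bounded. Consequently
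\[
\E[\mathcal E_j\log\mathcal E_j]=\frac12\E_j\int_0^{\tau_j}|\hat\mu_t|^2dt\le c .
\]
The sequence $(\mathcal E_j)$ is uniformly integrable, and $\tau_j=T$ eventually. So $\mathcal E(\int\hat\mu'dW)$ is a martingale, and Corollary 4.2 gives (b).

\noi\textit{Proof that (c) implies (a).} Suppose that (C) fails. By Lemma 3.1 we can fix $\lambda\in\cS$ for which the relation $H^-(z)=H^+(z)>-\infty$ fails at some $z$. By concavity in $z$, there is a nonempty open set $O$ for which one of the following holds:
\begin{itemize}
\item[(i)] $H^-=-\infty$ on $O$;
\item[(ii)] $H^-$ and $H^+$ are everywhere finite and continuous, and $H^-<H^+$ on $O$.
\end{itemize}
Indeed, if the convex set $\{H^->-\infty\}$ is not the whole space, it misses an open half-space.

Choose $\zeta\in O$ with $\Sigma\zeta\ne0$, and let $e_1$ be the first unit vector of $\R^n$. Set $A,B,b,x,r,\alpha$ equal to zero, and take
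\[
f=1,\qquad a=\Sigma\lambda,\qquad \Lambda=e_1\zeta',\qquad \beta=-e_1'/T .
\]
In this market $\lambda_t=\lambda$ and
\[
\xi=\frac1T\int_0^T\zeta'W_t\,dt=\int_0^Tz_t'\,dW_t,\qquad z_t=(1-t/T)\zeta .
\]
For $j\ge|\gamma_0|$ let $G_j=G\cap\{|\gamma|\le j\}$, with lower Hamiltonian $H^{-,j}$. The game with $G_j$ is regular. The process $\int_0^tz_s'dW_s+\int_t^TH^{-,j}(z_s)ds$ is a solution for $H^{-,j}$, and it satisfies (\ref{class}) with $\pi=0$ for every $\eta$. Shrinking $G$ can only raise the lower value, so Theorem 5.1 gives $J^-\le\int_0^TH^{-,j}(z_t)dt$.

For each $z$, the numbers $H^{-,j}(z)$ decrease to a limit $l\ge H^-(z)$. If $l$ is finite, the sets $\{\pi\in\cS:\inf_{G_j}H\ge l\}$ are nonempty, compact and nested. A common point shows that $H^-(z)\ge l$. So $l=H^-(z)$ in all cases, and monotone convergence gives
\[
J^-\le\int_0^TH^-(z_t)\,dt .
\]
Now $z_t\in O$ for small $t$. In case (i), therefore, $J^-=-\infty$. In case (ii), apply Proposition 4.1(1) to the candidate $\int_0^tz_s'dW_s+\int_t^TH^+(z_s)ds$, an arbitrary $\gamma$, and the reply (\ref{reply}). This gives
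\[
J^+\ge\int_0^TH^+(z_t)\,dt>\int_0^TH^-(z_t)\,dt\ge J^- .
\]
In both cases (c) fails. \qed

\noi{\bf Corollary 5.4.} \textit{Let $\cS$ be any $m$-dimensional subspace.\\
1. Condition (C) holds for closed convex $G$ if $\theta<2$, and for compact convex $G$ if $\theta=2$.\\
2. Let $G=\{\kappa_0\le|\gamma|\le\kappa_1\}$ with $0\le\kappa_0\le\kappa_1<\infty$. Then (C) holds for every $\theta>0$. Hence there is a saddle point in every market satisfying (M$_\eta$) for some $\eta>\theta/2$.\\
3. Let $\theta>2$ and $G=\{|\Pi\gamma|^2/\kappa_s^2+|\Pi^\perp\gamma|^2/\kappa_u^2\le1\}$ with $\kappa_s,\kappa_u>0$. Then (C) holds if and only if $\kappa_u\ge\kappa_s$.\\
4. Let $\theta>2$, and let $G$ be a convex polytope such that $\Pi G$ is not a single point. Then (C) fails.}

\noi{\bf Proof}~ Partial minimization preserves convexity, and in part 1 the infima are bounded below. This proves part 1.

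For part 2, put $s=|\gamma|^2$. Since $\cS^\perp\ne\{0\}$, every $s\ge|y|^2$ occurs on the fibre $\Pi\gamma=y$. Hence
\[
\psi_w(y)=\inf\Big\{\frac{1-p}{2}s-|w|\sqrt{s-|y|^2}:\ \kappa_0^2\le s\le\kappa_1^2,\ s\ge|y|^2\Big\}.
\]
The objective and the constraint set are jointly convex in $(s,y)$, whatever the sign of $1-p$. So (C) holds, and Theorem 5.1 applies.

In part 3, for $|y|\le\kappa_s$,
\[
\psi_w(y)=-\frac{p-1}{2}\Big[\kappa_u^2+\Big(1-\frac{\kappa_u^2}{\kappa_s^2}\Big)|y|^2\Big]-\kappa_u|w|\sqrt{1-|y|^2/\kappa_s^2}.
\]
Both terms are convex if $\kappa_u\ge\kappa_s$. Otherwise $\psi_0$ is strictly concave on its domain.

In part 4, choose $y\in\Pi G$ that is not the projection of a vertex, and let $\gamma$ attain $\psi_0(y)$. Then $\gamma=\sum_it_i\gamma^i$ is a nontrivial convex combination of vertices, so
\[
\sum_it_i\psi_0(\Pi\gamma^i)\le\frac{1-p}{2}\sum_it_i|\gamma^i|^2<\frac{1-p}{2}|\gamma|^2=\psi_0(y).
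\]
Thus $\psi_0$ is not convex. \qed

To see the role of unhedgeable noise, let $G$ be the ball of radius $\kappa$ and let $p>1$. Suppose that $\xi$, $\cS$ and $\lambda$ are constant, with $|\lambda|<p\kappa$. By Corollary 4.2, a saddle point is $\hat\pi=0$, $\hat\gamma=-\lambda/p+\nu$, where $\nu\in\cS^\perp$ is chosen to make $|\hat\gamma|=\kappa$. The hedgeable part of $\hat\gamma$ removes the incentive to invest. The unhedgeable part carries $\hat\gamma$ to the boundary, where concavity requires it to be.

It remains to solve the game of \cite{DJ} explicitly. In a linear market $\lambda_t=\lambda^0_t+MX_t$, where
\[
M=\Sigma'(\Sigma\Sigma')^{-1}A,\qquad \lambda^0_t=\Sigma'(\Sigma\Sigma')^{-1}(a-r_t\mathbf 1).
\]
For $p<1$, put $K_0=\Lambda(p\Pi+\bar p\,\Pi^\perp)\Lambda'$, $K_1=B-p\Lambda M$ and $\tilde b=b-p\Lambda\lambda^0$. Consider the equations
\begin{align}
&\dot Q+K_1'Q+QK_1-QK_0Q+(1-p)M'M=0,\label{ric}\\
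&\dot q+(K_1-K_0Q)'q+Q\tilde b+(1-p)M'\lambda^0-\beta'=0,\label{lin}\\
&\dot k+\tfrac12\operatorname{tr}(\Lambda\Lambda'Q)+\tilde b'q-\tfrac12q'K_0q+\tfrac{1-p}{2}|\lambda^0|^2+r-\alpha=0,\label{con}
\end{align}
with $Q_T=0$, $q_T=0$ and $k_T=0$. As (\ref{reduce}) suggests, these are the one-player equations of \cite{KN,DL,LR} with exponent $\bar p$. For $p\ge1$ we use instead the solution of
\[
\dot{\tilde q}+(B-\Lambda M)'\tilde q=\beta',\qquad \tilde q_T=0,\qquad\text{and put }\ \tilde z_t=\Lambda'\tilde q_t .
\]

\noi{\bf Theorem 5.5.} \textit{Let the market be linear and let $G=\R^{n+m}$.\\
1. If $0<\theta<2$, then (\ref{ric})--(\ref{con}) are solvable on $[0,T]$. The unique saddle point is (\ref{pair}) with $z_t=\Lambda'(Q_tX_t+q_t)$. The value is $\log f+\frac12x'Q_0x+q_0'x+k_0$.\\
2. If $\theta=2$ and $\Pi^\perp\tilde z\equiv0$, then $\hat\pi=-\tilde z$, $\hat\gamma=-(\lambda+\tilde z)$ is a saddle point.\\
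3. If $\theta=2$ and $\Pi^\perp\tilde z\not\equiv0$, or if $\theta>2$, then $J^-=J^+=-\infty$.}

\noi{\bf Proof}~ We have $|X_t|\le c(1+\sup_{s\le t}|W_s|)$. By Bene\v s's criterion \cite[Corollary 3.5.16]{KS}, $\mathcal E(\int\mu'dW)$ is therefore a martingale whenever $\mu_t$ is affine in $X_t$ with bounded deterministic coefficients.

1. On its interval of existence $Q$ is symmetric. Reading (\ref{ric}) as a linear Lyapunov equation with matrix $K_1-\frac12K_0Q$ and nonnegative source shows that $Q\ge0$. Since $K_0\ge0$, $Q$ is at most the solution of (\ref{ric}) with $K_0$ replaced by zero. So $Q$ does not explode. The other two equations are linear in their unknowns. Substituting (\ref{pair}) into $H$ gives
\[
H^-(z)=\frac{1-p}{2}|\lambda|^2-p\lambda'z-\frac12z'(p\Pi+\bar p\,\Pi^\perp)z .
\]
By It\^o's formula, (\ref{ric})--(\ref{con}) say that $Y_t=\xi_t+\frac12X_t'Q_tX_t+q_t'X_t+k_t$ is a solution for $H^-$. Corollary 4.2 applies, and uniqueness follows from Theorem 5.2.

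2. It\^o's formula for $\tilde q_t'X_t$ gives
\[
\xi=\xi^*+\int_0^T\tilde z_t'(dW_t+\lambda_t\,dt),\qquad \xi^*=\log f+\tilde q_0'x+\int_0^T(r-\alpha+\tilde q'b-\tilde z'\lambda^0)\,dt .
\]
Take the candidate $Y_t=\xi^*+\int_0^t\tilde z'(dW+\lambda\,ds)-\frac12\int_t^T|\tilde z|^2ds$. For every $\gamma$ we have $H(\hat\pi,\gamma,\tilde z)=-\tilde z'\lambda-\frac12|\tilde z|^2=\varphi$. Also $\hat\pi$ is the reply (\ref{reply}) to $\hat\gamma$. Corollary 4.2 applies.

3. Take $\gamma=-\lambda+\nu$, with $\nu_t\in\cS^\perp$ bounded and deterministic, and let $\mathbb Q$ have density $Z^\gamma_T$. Under $\mathbb Q$ the factor is Gaussian and every $U^\pi$ is a positive local martingale. Using the formula for $\xi$ above, which holds in every linear market, we get
\[
\E_{\mathbb Q}\log U^\pi_T\le0,\qquad \E_{\mathbb Q}\,\xi=\xi^*+\int_0^T\tilde z'\nu\,dt,\qquad \E_{\mathbb Q}\log Z^\gamma_T\ge\frac12\int_0^T|\nu|^2dt .
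\]
Jensen's inequality, applied to $e^{-pJ}=\E_{\mathbb Q}[(Z^\gamma_T)^{p-1}(e^\xi U^\pi_T)^{-p}]$, yields
\[
\sup_\pi J(\pi,\gamma)\le\xi^*+\int_0^T\Big(\tilde z_t'\nu_t-\frac{p-1}{2p}|\nu_t|^2\Big)dt .
\]
In either case of part 3, the right side is unbounded below in $\nu$. \qed

\noi{\bf Remark 5.6.} In portfolio proportions, part 1 reads
\[
\hat\gamma_t=-\frac{\theta}{2-\theta}\big[\Sigma'\hat h_t+\Lambda'(Q_tX_t+q_t)\big].
\]
In \cite[Theorem 5.3]{DJ} the term $\Sigma'\hat h_t$ has the opposite sign. The identity (\ref{square}) determines the sign, and the coefficients of (\ref{ric})--(\ref{con}) accordingly differ from those printed there.

\noi{\bf Remark 5.7.} The value in part 1 is unchanged if the players are restricted to subclasses containing all bounded controls adapted to prices and factors, such as the classes of \cite{DJ}. To see this, let $\tau_j=T\wedge\inf\{t:|X_t|\ge j\}$. The discounted wealth $\varepsilon+(1-\varepsilon)U^{\hat\pi}_{t\wedge\tau_j}$ comes from a bounded control. By (\ref{reduce}) and dominated convergence, its guaranteed payoff has a limit of at least $Y_0+\log(1-\varepsilon)$. For the market, take $\gamma^j=\hat\gamma\mathbf 1_{[0,\tau_j]}$. Restricting the computation (\ref{jensen}) to $\{\tau_j=T\}$ gives, for every $\pi$,
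\[
e^{-pJ(\pi,\gamma^j)}\ge e^{-pY_0}\,\hat\E[\mathbf 1_{\{\tau_j=T\}}D_T^{-p}]\ge e^{-pY_0}\,\hat{\mathbb P}(\tau_j=T)^{1+p},
\]
and the last probability tends to one.

\section{Conclusion}
For a given asset volatility matrix, Condition (C) describes exactly the sets of benchmark volatilities for which the finite horizon game has a saddle point in every linear factor model. Without a constraint both values are $-\infty$ for $\theta>2$. Any cap on the Euclidean norm of the volatility restores a saddle point for all $\theta$, while separate caps on the coordinates need not do so. For regular games the sufficiency of (C) extends to non-Markovian markets under a moment assumption. In those markets we have not treated the borderline moment $\eta=\eta_*$ for constrained games, nor unbounded $G$ at $\theta=2$. Portfolio constraints and the infinite horizon are also left for further study.

\end{document}
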